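# The value of feedback in space-time budget allocation for viral marketing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marketing campaigns over a social network are commonly planned in advance on a deterministic consensus model. Opinions, however, change through random encounters, and a marketer could monitor them and react. We determine how much this feedback can be worth. Agents average their opinions linearly at independent Poisson meetings, giving a total weight of at most $\mu\le 1/4$ to others in each meeting. Each campaign moves an agent a fraction at most $\bar u$ of the way to the desired opinion, under a total budget. Performance is the expected average closeness of the final opinions to the desired one. We prove that the optimal plan of the deterministic model loses at most a fraction
$$\min\Big\{2\sqrt\mu,\ 16\sqrt{\mu\bar u\ln(1/\mu)}+24\mu\ln(1/\mu)\Big\}$$
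of the performance of the best feedback strategy. The bound does not depend on the number of agents, the directed graph, the campaign dates, the budget or the horizon. Finite-horizon examples show that the worst-case loss is at least a constant times $\sqrt{\mu\bar u}+\mu\ln(1/\mu)$. It is therefore of exact order $\sqrt\mu$ for fixed $\bar u$, and of exact order $\mu\ln(1/\mu)$ for $\bar u\le\mu\ln(1/\mu)$. In between, it is determined up to a factor $O(\sqrt{\ln(1/\mu)})$.

**Keywords:** Social networks, hybrid systems, gossip dynamics, certainty equivalence.

## 1. Introduction

Morărescu, Varma, Buşoniu and Lasaulce [1] model viral marketing as a linear-impulsive system. Opinions follow the consensus dynamics $\dot x=-Lx$ between campaigns, and they jump toward a desired value at each campaign. The marketer distributes a budget over agents and campaigns, and [1] derives water-filling allocations in several special cases. Since the model is deterministic, the whole allocation can be fixed before the first campaign.

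The consensus equation is also the mean of random interaction models, such as gossip [2, 3] and the model of [4] without its confidence threshold. In these models a marketer who observes the opinions has an advantage, because it can advertise to an agent just after an unfavorable encounter. Closed-loop campaigns have been designed for related stochastic models [5, 6]. The exact problem is a stochastic control problem on $[0,1]^N$, so it matters whether a plan computed from $L$ alone is nearly as good.

Two lines of work address questions of this type. Small-noise and mean-field limits [7, 8] give convergence of optimal values, with estimates that depend on the system and the horizon. Such estimates leave open whether a marketer could accumulate a large advantage from many small fluctuations. Bounds on adaptivity gaps are uniform over instances, but they are fixed constants such as $e/(e-1)$ or $2$. They are known for stochastic submodular problems [9, 10, 11] and for cascade models on particular graphs [12]; see also the recent work [13].

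In this paper, we prove bounds that are uniform over all networks and also vanish with the strength $\mu$ of a single interaction. We complement them with examples that match them in two regimes and nearly match them in between. With advertisements of fixed strength, feedback is worth a fraction of order $\sqrt\mu$ in the worst case. With weak advertisements the order drops to $\mu\ln(1/\mu)$. The logarithm is necessary: each scale of the distance to the desired opinion can contribute a gain of order $\mu$. To our knowledge, no network-independent bound that vanishes with $\mu$ was previously available.

Several ingredients come from earlier work. Turning one run of an adaptive strategy into a non-adaptive plan is the device of [10, 11]. Comparing two processes through a special function of the pair follows Burkholder's method [14]. Frasca and Hendrickx [15] bounded the fluctuations of uncontrolled gossip by the disagreement it dissipates, an idea that underlies Section 4. The main new step, in Section 5, is to mix a run of the feedback strategy with the optimal deterministic plan, and to analyze the mixture with a weighted power function.

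Section 2 states the problem and the main theorem, and Section 3 collects three lemmas. Section 4 analyzes a benchmark plan, Section 5 proves the general upper bound, and Section 6 constructs networks on which feedback pays.

## 2. Problem statement

There are $N$ agents with opinions $x_i(t)\in[0,1]$ and a desired opinion $d\in\{0,1\}$. We work with the *gaps* $y_i=|x_i-d|$. The initial gaps $y(0^-)$ are given. As in [1], campaigns take place at fixed times $0\le t_0<\dots<t_M$ and act by
$$y_i(t_k)=(1-u_{i,k})\,y_i(t_k^-).\tag{1}$$
For a saturation level $\bar u\in(0,1]$ and a budget $B>0$, the admissible actions form the set
$$\mathcal U=\Big\{u\in[0,\bar u]^{N\times(M+1)}:\ \sum_{i,k}u_{i,k}\le B\Big\}.$$

**Assumption 1.** There is a finite set of *meetings* $e$, triggered by independent Poisson clocks of rates $\lambda_e$. Meeting $e$ replaces $x$ by $A^ex$, and hence $y$ by $A^ey$. The matrix $A^e$ is row stochastic, and $A^e_{ii}\ge1-\mu$ for every $i$.

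This covers symmetric, asymmetric and broadcast gossip. The associated Laplacian is $L=\sum_e\lambda_e(I-A^e)$, with weights $a_{ij}=\sum_e\lambda_eA^e_{ij}$ for $i\ne j$. Every Laplacian arises for every $\mu$ from *pairwise gossip*, in which agent $i$ replaces $x_i$ by $(1-\mu)x_i+\mu x_j$ at rate $a_{ij}/\mu$.

A *plan* is a deterministic element of $\mathcal U$. Under a plan $u$, the expected gaps solve the model of [1]:
$$\dot w=-Lw,\qquad w_i(t_k)=(1-u_{i,k})\,w_i(t_k^-),\qquad w(0^-)=y(0^-).\tag{2}$$
A *feedback strategy* chooses the actions of campaign $k$ as a function of all meetings before $t_k$ and of a private random seed. In particular, it knows all current opinions. It must satisfy $u\in\mathcal U$ almost surely.

Fix a horizon $T\in[t_M,\infty]$. The cost is $J^T=\sum_i\mathbb E\,y_i(T)$, understood as a limit when $T=\infty$. We measure performance by
$$G(u)=1-\frac{J^T}{N}=1-\omega^\top\mathbb E\,y(t_M),\qquad \omega^\top=\frac1N\mathbf 1^\top e^{-L(T-t_M)}.$$
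The vector $\omega$ is a probability vector. When $T=\infty$ and the graph has a spanning tree, it is the centrality vector of [1]. If all agents start at the opinion $1-d$, then $G$ is exactly the improvement due to marketing.

**Definition 1.** Let $G^{\rm ol}$ be the maximum of $G$ over plans, and let $G^{\rm fb}$ be its supremum over feedback strategies. The *value of feedback* is
$$\Lambda(\mu,\bar u)=\sup\Big(1-\frac{G^{\rm ol}}{G^{\rm fb}}\Big).$$
The supremum runs over all $N$, meetings satisfying Assumption 1, initial opinions, campaign times, budgets and horizons.

The number $G^{\rm ol}$ is the optimal value of the deterministic problem posed in [1]. It depends on the meetings only through $L$. Throughout, we write $\ell=\ln(1/\mu)$.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $0<\mu\le1/4$ and $0<\bar u\le1$,*
$$c\big(\sqrt{\mu\bar u}+\mu\ell\big)\ \le\ \Lambda(\mu,\bar u)\ \le\ \min\big\{2\sqrt\mu,\ 16\sqrt{\mu\bar u\ell}+24\mu\ell\big\}.$$
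*The lower bound already holds for pairwise gossip on acyclic graphs, with a finite horizon and all agents starting at $1-d$.*

**Remark 1.** The proofs of the upper bounds use only that $\mathcal U$ is a compact convex subset of $[0,\bar u]^{N\times(M+1)}$ and that $\omega$ is a probability vector. They therefore also cover agent-dependent prices, per-campaign budgets and weighted objectives.

## 3. Preliminaries

Fix a feedback strategy with gap process $y$. Let $\tilde u$ be another random element of $\mathcal U$ whose actions at campaign $k$ are determined by the information available at $t_k$. The *shadow* driven by $\tilde u$ is the solution $w$ of (2) with actions $\tilde u$. Each realization of $\tilde u$ is an admissible plan, so
$$1-\omega^\top\mathbb E\,w(t_M)\le G^{\rm ol}.\tag{3}$$
The following lemma compares $y$ with a shadow through an inequality in four scalar variables. This is why the network does not appear in our bounds.

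**Lemma 1.** *Let $\Psi(w,y)$ be continuously differentiable on $[0,1]^2$ and convex in $y$. Suppose that for all $w,y,w',y'\in[0,1]$,*
$$\partial_w\Psi(w,y)(w'-w)+\frac{\Psi(w,y+\mu(y'-y))-\Psi(w,y)}{\mu}\le\Psi(w',y')-\Psi(w,y).\tag{4}$$
*Put $\psi_i(t)=\mathbb E\,\Psi(w_i(t),y_i(t))$. If $(s,t]$ contains no campaign, then $\psi(t)\le e^{-L(t-s)}\psi(s)$ componentwise.*

**Proof:** The number $(A^ey)_i$ is a convex combination of $y_i$ and the points $y_i+\mu(y_j-y_i)$, $j\ne i$. The latter have weights $A^e_{ij}/\mu$, whose sum is at most one. By convexity in $y$,
$$\sum_e\lambda_e\big[\Psi(w_i,(A^ey)_i)-\Psi(w_i,y_i)\big]\le\sum_{j\ne i}a_{ij}\,\frac{\Psi(w_i,y_i+\mu(y_j-y_i))-\Psi(w_i,y_i)}{\mu}.$$
Also $\dot w_i=\sum_{j\neq i}a_{ij}(w_j-w_i)$. Dynkin's formula and (4) give $\dot\psi_i\le\sum_{j\ne i}a_{ij}(\psi_j-\psi_i)$, that is, $\dot\psi\le-L\psi$. The claim follows because $e^{-Lt}$ has nonnegative entries. $\blacksquare$

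**Lemma 2.** *Let $u,u'$ be deterministic actions with entries in $[0,1]$, and let $\epsilon\in[0,1]$. If $u'\ge\epsilon u$ componentwise, then $G(u')\ge\epsilon G(u)$.*

**Proof:** Let $z=\mathbf 1-w$ and $z'=\mathbf 1-w'$ correspond to $u$ and $u'$ in (2). The inequality $z'\ge\epsilon z$ holds initially and is preserved between campaigns. At a campaign, $z'_i+u'_{i,k}(1-z'_i)$ is nondecreasing in both variables. It is thus at least $\epsilon z_i+\epsilon u_{i,k}(1-\epsilon z_i)\ge\epsilon\,[z_i+u_{i,k}(1-z_i)]$. $\blacksquare$

The lower bounds use the variable
$$Z=\sum_{n\ge0}\mu(1-\mu)^n\xi_n,$$
where the $\xi_n$ are independent Bernoulli variables of mean $\phi$. For an independent copy $Z'$, define $\gamma(\phi)=\mathbb E\max(Z,Z')-\phi$.

**Lemma 3.** *If $\mu\le\phi\le1/2$, then $\gamma(\phi)\ge\sqrt{\mu\phi}/7$.*

**Proof:** We have $\gamma(\phi)=\frac12\mathbb E|X|$ with $X=Z-Z'$. The variance of $X$ is
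$$V=\frac{2\phi(1-\phi)\mu}{2-\mu}\ge\frac{\mu\phi}2\ge\frac{\mu^2}2.$$
The summands of $X$ are independent, centered and bounded by $\mu$. Hence $\mathbb EX^4\le3V^2+\mu^2V\le5V^2$. Hölder's inequality gives $\mathbb E|X|\ge V^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{\mu\phi/10}$. $\blacksquare$

## 4. Performance analysis of a benchmark plan

The simplest way to remove feedback is to simulate the closed loop once, record its actions, and use the recording as a plan. This corresponds to the shadow with $\tilde u=u$.

**Proposition 4.1.** *Under Assumption 1 with $0<\mu<1$,*
$$G^{\rm ol}\ge\frac{1-\sqrt\mu}{1+\sqrt\mu}\,G^{\rm fb}.$$

**Proof:** Put $r=\sqrt\mu$ and $\rho=(1-r)/(1+r)$. Consider the positive semidefinite quadratic form
$$\Psi(w,y)=\big(w-(1-r)y\big)^2+\mu\rho y^2=w^2-2(1-r)wy+\rho y^2.$$
The right side of (4) minus its left side equals
$$\Psi(w'-w,y'-y)-\mu\rho(y'-y)^2=\big(w'-w-(1-r)(y'-y)\big)^2\ge0.$$
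So Lemma 1 applies.

Take any feedback strategy $u$ and the shadow with $\tilde u=u$. A campaign multiplies $\Psi(w_i,y_i)$ by $(1-u_{i,k})^2\le1$. Initially, $\Psi(w_i,y_i)=y_i(0^-)^2\,\Psi(1,1)\le\Psi(1,1)$. Therefore $\psi_i(t)\le\Psi(1,1)$ for all $i$ and $t$.

The gradient of $\Psi$ at $(1,1)$ is $(2r,-2r\rho)$. By convexity,
$$\Psi(w,y)\ge\Psi(1,1)-2r\big[(1-w)-\rho(1-y)\big].$$
Taking expectations yields $1-\mathbb Ew_i(t_M)\ge\rho\,(1-\mathbb Ey_i(t_M))$. Averaging with the weights $\omega_i$ and using (3) gives $G^{\rm ol}\ge\rho\,G(u)$. $\blacksquare$

For fixed $\bar u$, the exponent $1/2$ cannot be improved, even for the asymptotic cost on an undirected graph.

**Proposition 4.2.** *Let $\mu\le1/2$. For $T=\infty$ and four agents with a symmetric Laplacian, the supremum of $1-G^{\rm ol}/G^{\rm fb}$ is at least $\bar u\sqrt\mu/20$.*

**Proof:** Take two isolated pairs, each with initial gaps $(1,0)$, performing pairwise gossip at equal rates in both directions. After $n$ meetings, the two gaps in a pair differ by $(1-\mu)^n$. The next meeting moves their mean by $\pm\frac\mu2(1-\mu)^n$, with a fair sign. Each pair therefore converges to an independent copy of $Z$ with $\phi=1/2$.

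Use one campaign, with $B=2\bar u$, and let $t_0\to\infty$. Then $G^{\rm ol}\to\frac12+\frac{\bar u}4$. Targeting the pair with the larger gap gives $\frac12+\frac{\bar u}2\big(\frac12+\gamma(\frac12)\big)$ in the limit. Since $G^{\rm fb}\le1$, Lemma 3 gives the claim. $\blacksquare$

## 5. General upper bound

The benchmark plan copies all the fluctuations of the feedback strategy. When $\bar u$ is small, the deterministic problem is nearly concave, and damping these fluctuations improves the plan. We damp them by moving a fraction $\theta$ of the way toward an optimal plan.

**Proposition 5.1.** *Let Assumption 1 hold with $\mu\le1/4$, and let $\bar u\le1/2$. For every $\theta\in(0,1/2]$,*
$$1-\frac{G^{\rm ol}}{G^{\rm fb}}\le5\theta\bar u+\frac{12\mu\ell}{\theta}.\tag{5}$$

**Proof:** Put $p=1/\theta\ge2$ and $\kappa=12\mu p$. If $\kappa>1$, the right side of (5) exceeds one. So assume $\kappa\le1$, and define
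$$h(y)=y+\kappa+4\theta\bar u+\kappa\ln\Big(1+\frac y\kappa\Big),\qquad H=\frac h{h(1)},\qquad\Psi(w,y)=w^pH(y)^{1-p}.$$
The function $H$ is increasing and concave, with $H(1)=1$. Moreover $h(1)\le4$ and $h'\ge1$. It follows that, on $[0,1]$,
$$H(0)\ge\theta\bar u,\qquad y\le H(y)\le1,\qquad1-H(y)\ge\frac{1-y}{h(1)}.\tag{6}$$

*Step 1: meetings.* We check the hypotheses of Lemma 1. The function $\chi=h^{1-p}$ is convex, so $\Psi$ is convex in $y$. We claim that, with $\Delta=y'-y$,
$$\frac{\chi(y+\mu\Delta)-\chi(y)}\mu\le(1-p)\,h(y)^{-p}\big(h(y')-h(y)\big).\tag{7}$$
By Taylor's formula, the left side is $\chi'(y)\Delta+\frac\mu2\chi''(\zeta)\Delta^2$ for some $\zeta\in[(1-\mu)y,1]$. Here
$$\chi''=(p-1)h^{-p}\Big(\frac{p\,h'^2}{h}-h''\Big).$$
We have $h'\le2$, $h(\zeta)\ge\zeta+\kappa$ and $-h''(\zeta)\le1/(\zeta+\kappa)$. Also $\zeta+\kappa\ge(1-\mu)(y+\kappa)$, and $h(\zeta)\ge(1-\mu)h(y)$ by monotonicity and concavity. Since $\mu(p+1)\le1/8$, we have $(1-\mu)^{-p-1}\le8/7$. Together with $4p+1\le9p/2$, this gives
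$$\chi''(\zeta)\le(p-1)h(y)^{-p}\,\frac{(1-\mu)^{-p-1}(4p+1)}{y+\kappa}\le(p-1)h(y)^{-p}\,\frac{6p}{y+\kappa}.$$
Thus the left side of (7) is at most
$$\chi'(y)\Delta+(p-1)h(y)^{-p}\,\frac{\kappa\Delta^2}{4(y+\kappa)}.$$
With $z=\Delta/(y+\kappa)>-1$, the right side of (7) equals
$$\chi'(y)\Delta+(p-1)h(y)^{-p}\,\kappa\,\big[z-\ln(1+z)\big].$$
Finally,
$$z-\ln(1+z)\ge\frac{z^2}{2\max(1,1+z)}=\frac{\Delta^2}{2(y+\kappa)\max(y+\kappa,y'+\kappa)}\ge\frac{\Delta^2}{4(y+\kappa)}.$$
This proves (7). By homogeneity, (7) also holds with $H$ in place of $h$.

The function $F(w,H)=w^pH^{1-p}$ is jointly convex, being the perspective of $w^p$. By (7), the left side of (4) is at most
$$\partial_wF\cdot(w'-w)+\partial_HF\cdot\big(H(y')-H(y)\big),$$
with the derivatives taken at $(w,H(y))$. Convexity of $F$ now gives (4).

*Step 2: campaigns.* Let $u$ be a feedback strategy and $u^\circ$ an optimal plan. Drive the shadow by
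$$\tilde u=(1-\theta)u+\theta u^\circ\in\mathcal U.$$
Fix an agent and a campaign, and omit their indices. We have $1-\tilde u\le(1-(1-\theta)u)\,e^{-\theta u^\circ}$. Hence
$$(1-\tilde u)^p\le e^{-u^\circ}b(u)^{p-1},\qquad b(u)=\big(1-(1-\theta)u\big)^{1/(1-\theta)}.$$
For $u\le1/2$,
$$-b'(u)=\big(1-(1-\theta)u\big)^{\theta/(1-\theta)}\ge1+\frac\theta{1-\theta}\ln\big(1-(1-\theta)u\big)\ge1-2\theta u.$$
Therefore $b(u)\le1-u+\theta u^2\le1-u+\theta\bar uu$. On the other hand, concavity and (6) give
$$H((1-u)y)\ge(1-u)H(y)+uH(0)\ge(1-u+\theta\bar uu)H(y)\ge b(u)H(y).$$
Combining these inequalities,
$$\Psi\big((1-\tilde u)w,(1-u)y\big)\le e^{-u^\circ}\Psi(w,y).\tag{8}$$

*Step 3: comparison.* Initially $\psi(0^-)\le y(0^-)$, because $H(y)\ge y$. By Lemma 1 and (8), the vector $\psi$ stays below the solution of (2) under the deterministic actions $1-e^{-u^\circ}$. These actions are at least $(1-\bar u/2)u^\circ$. Lemma 2 then yields
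$$1-\omega^\top\psi(t_M)\ge(1-\bar u/2)\,G^{\rm ol}.$$
The inequality of arithmetic and geometric means gives
$$w=\Psi(w,y)^\theta H(y)^{1-\theta}\le\theta\,\Psi(w,y)+(1-\theta)H(y).$$
Evaluate this at time $t_M$, take expectations and average with the weights $\omega_i$. By (3) and (6),
$$G^{\rm ol}\ge\theta\Big(1-\frac{\bar u}2\Big)G^{\rm ol}+\frac{1-\theta}{h(1)}\,G(u).$$
As $\theta\le1/2$, this implies $G(u)\le(1+\theta\bar u)\,h(1)\,G^{\rm ol}$. Taking the supremum over $u$, we obtain
$$1-\frac{G^{\rm ol}}{G^{\rm fb}}\le\theta\bar u+h(1)-1=5\theta\bar u+\kappa\Big(1+\ln\Big(1+\frac1\kappa\Big)\Big).$$
Since $24\mu\le\kappa\le1$, we have $1+\ln(1+1/\kappa)\le\ln(2e/\kappa)\le\ell$. This proves (5). $\blacksquare$

**Proof of the upper bound in Theorem 1:** Proposition 4.1 gives $\Lambda\le2\sqrt\mu$. For $\bar u>1/2$, this is smaller than $16\sqrt{\mu\bar u\ell}$. For $\bar u\le1/2$, apply (5) with $\theta=\min\{\frac12,\frac32\sqrt{\mu\ell/\bar u}\}$. $\blacksquare$

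When both $\mu$ and $\bar u$ are small, the stochastic control problem is thus approximately solved by one convex program. The convexity used below is classical in search theory [16].

**Corollary 5.2.** *Let Assumption 1 hold with $\mu\le1/4$. The function $u\mapsto G(1-e^{-u})$, with the exponential taken entrywise, is concave on $\mathcal U$. Any maximizer $u^c$ satisfies*
$$G(u^c)\ge(1-9\bar u-32\mu\ell)\,G^{\rm fb}.$$

**Proof:** Expanding (2) shows that $1-G(1-e^{-u})$ is a nonnegative combination of exponentials of linear forms, so it is convex. By Lemma 2,
$$G(u^c)\ge G(1-e^{-u^c})\ge G(1-e^{-u^\circ})\ge(1-\bar u/2)G^{\rm ol}.$$
Now apply the upper bound in Theorem 1, with $16\sqrt{\mu\bar u\ell}\le8\bar u+8\mu\ell$. $\blacksquare$

## 6. Networks on which feedback pays

The two terms of the lower bound come from one family of networks. An opinion passes through $S$ stages. At each stage, a fraction $f$ of it passes through *hubs*, which also listen to agents holding the opposite opinion. The hubs are grouped in pairs, and the feedback strategy treats the less convinced hub of each pair.

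### 6.1. Reduction to scalar recursions

Fix integers $S,R\ge1$ and a number $f\in(0,1]$. For each stage $s=1,\dots,S$, fix $\phi_s\in(0,1)$, a positive rational $n_s$, and a dose $D_s\in(0,R\bar u]$. Put $\tau_s=1-(1-D_s/R)^R$. Starting from $g_0=0$, and writing $q_s=\phi_s+(1-\phi_s)g_{s-1}$, consider the two recursions
$$g_s=(1-f)g_{s-1}+f(1-\alpha_s)q_s,\tag{9}$$
$$g_s=(1-f)g_{s-1}+fq_s-\frac{f\tau_s}2\big[q_s+\gamma(\phi_s)(1-g_{s-1})\big].\tag{10}$$
Let $g^{\rm ol}$ be the minimum of $g_S$ in (9) over all $\alpha\in[0,1]^S$ such that
$$\sum_s2n_s\alpha_s\le\sum_sn_sD_s.\tag{11}$$
Let $g^{\rm fb}$ be the value of $g_S$ in (10).

**Lemma 4.** *We have $\Lambda(\mu,\bar u)\ge g^{\rm ol}-g^{\rm fb}$. This remains true if the supremum defining $\Lambda$ is restricted to pairwise gossip on acyclic graphs, with a finite horizon and all initial gaps equal to one.*

**Proof:** Multiplying all $n_s$ by a common factor changes neither $g^{\rm ol}$ nor $g^{\rm fb}$. We may therefore take them to be arbitrarily large integers.

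*The graph.* Fix integers $R_0$ and $K$, and put $M+1=R_0+SR$. There are layers $0,\dots,M$, followed by an *audience* forming layer $M+1$. Each layer $k\le M$ contains $K$ *outsiders*, $K$ *relays* and some hubs. The first $R_0$ layers have one hub each. Stage $s$ consists of the next $R$ layers in order, each with $2n_s$ hubs.

Let $\nu_0$ be the point mass at the hub of layer $R_0-1$. For $s\ge1$, let $\nu_s$ be the distribution on the last layer of stage $s$ that selects a uniform relay with probability $1-f$ and a uniform hub with probability $f$.

Agents in layer $0$ listen to nobody. At each of its meetings, any other agent listens to an independently drawn partner in the previous layer:

- An outsider draws a uniform outsider.
- In the first layer of stage $s$, a relay draws from $\nu_{s-1}$. A hub draws a uniform outsider with probability $\phi_s$, and otherwise draws from $\nu_{s-1}$.
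- In all other layers, a relay draws a uniform relay, and each hub listens to its own counterpart.
- A member of the audience draws from $\nu_S$.

The budget is $B=R_0\bar u+\sum_sn_sD_s$.

*The time scales.* For a large parameter $\beta$, agents in layer $k$ have meetings at rate $\beta^{2k}$. Put $t_k=1-\beta^{-2k-1}$ and $T=t_{M+1}=1$. There is no campaign at $t_{M+1}$. As $\beta\to\infty$, the number of meetings of an agent of layer $k\ge1$ during $(t_{k-1},t_k)$ tends to infinity in probability. With probability tending to one, no agent of any layer $k$ updates during $(t_k,T]$.

For agent $i$ in layer $k$, list its partners during $(t_{k-1},t_k)$ from the most recent backward. Extend the list to an infinite independent sequence $j(i,0),j(i,1),\dots$ using the marketer's private seed. Define the ideal process by
$$y_i(t_k^-)=\sum_{n\ge0}\mu(1-\mu)^n\,y_{j(i,n)}(t_{k-1}),\qquad i\text{ in layer }k,\tag{12}$$
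together with (1) for layer $k$ at campaign $k$.

On the event above, the real gap differs from (12) by at most the largest error in the previous layer, plus $(1-\mu)^{m_i}$. Here $m_i$ is the number of meetings of $i$ during $(t_{k-1},t_k)$. By induction on $k$, the final gaps of the audience approach their ideal values in $L^1$, uniformly over the actions. In particular, only the actions on layer $k$ at campaign $k$ matter in the limit.

*Plans.* In the ideal process, the expected gap of an audience member is $\mathbb E\prod_k(1-u_{X_k,k})$. Here $X$ is the Markov chain that follows the partner distributions backward through the layers. This chain visits a given relay or outsider with probability at most $1/K$. Deleting all actions on such agents therefore raises the expected gap by at most $B/K$.

After this deletion, let $1-\alpha_s$ be the average, over the $2n_s$ chains of hubs in stage $s$, of the product of their $R$ factors $1-u$. The expected $\nu_s$-average of the gaps satisfies (9), with some initial value $g_0\ge0$. Moreover, $2n_s\alpha_s$ is at most the spending in stage $s$, so (11) holds up to an excess of $R_0\bar u$. In (9), $g_S$ is nondecreasing in $g_0$ and 1-Lipschitz in each $\alpha_s$. Every plan thus leaves an expected audience gap of at least
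$$g^{\rm ol}-\frac BK-\frac{R_0\bar u}{2\min_sn_s}.$$

*Feedback.* Apply $\bar u$ to each of the first $R_0$ hubs. For a hub $i$ in the first layer of stage $s$, put
$$Z_i=\sum_{n\ge0}\mu(1-\mu)^n\,\mathbf 1\{j(i,n)\text{ is an outsider}\}.$$
These variables are independent copies of $Z$ with $\phi=\phi_s$, and they are independent of the earlier layers. Pair the hubs. In each pair, select one with the larger $Z_i$, and apply $D_s/R$ to it and to its $R-1$ successors. The total spending is exactly $B$.

Outsiders keep the gap one. Given these indicators, the expected gap of hub $i$ before the campaign is $g_{s-1}+(1-g_{s-1})Z_i$, where $g_{s-1}$ is the expected $\nu_{s-1}$-average. A selected hub therefore has expected gap $q_s+\gamma(\phi_s)(1-g_{s-1})$. This gives (10), with initial value $g_0=(1-\bar u)^{R_0}$.

*Limits.* Choose $R_0$ large, then the $n_s$, then $K$. Next take the audience so large that all other agents form a negligible fraction of the population. Finally take $\beta$ large. Then $G^{\rm fb}-G^{\rm ol}$ is at least $g^{\rm ol}-g^{\rm fb}$, up to an arbitrarily small error. Since $G^{\rm fb}\le1$, the same bound holds for $1-G^{\rm ol}/G^{\rm fb}$. $\blacksquare$

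### 6.2. Many selections at one scale

In the first example, the gap remains of order one during most stages. We choose the numbers of hubs so that a constant plan is nearly optimal. Feedback then improves on this plan at every stage, at no additional cost.

**Proposition 6.1.** *If $\bar u\ge4\mu$, then $\Lambda(\mu,\bar u)\ge\sqrt{\mu\bar u}/100$.*

**Proof:** Choose rationals $\phi\in[\bar u/4,\bar u/2]$ and $f\in(0,1/4]$. Take
$$R=1,\qquad\phi_s=\phi,\qquad D_s=2\phi,\qquad S=\lceil1/(f\phi)\rceil.$$
Put $a=1-f\phi(2-\phi)$. Let $g_s^*$ and $q_s^*$ be the solution of (9) with $\alpha_s=\phi$ for all $s$. Then $g^*_s=ag^*_{s-1}+f\phi(1-\phi)$, and hence $g^*_s\le(1-\phi)/(2-\phi)\le1/2$.

For arbitrary $\alpha$, recursion (9) can be written as
$$q_1=\phi,\qquad q_{s+1}=f\phi+a(1+z_s)q_s,\qquad z_s=\frac{f(1-\phi)(\phi-\alpha_s)}a.$$
Here $|z_s|\le2f\le1/2$. Solving it gives
$$q_{S+1}=\sum_{j=1}^{S+1}c_j\prod_{s=j}^S(1+z_s),$$
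where $c_1=\phi a^S$ and $c_j=f\phi a^{S+1-j}$ for $j\ge2$. In particular, $\sum_jc_j=q^*_{S+1}\le1$.

Choose $n_s=\sum_{j\le s}c_j$. Constraint (11) becomes $\sum_sn_sz_s\ge0$. Using $1+z\ge e^{z-z^2}$ for $|z|\le1/2$, and then $e^t\ge1+t$, we get
$$q_{S+1}\ge q^*_{S+1}+\sum_sn_sz_s-\sum_sz_s^2\ge q^*_{S+1}-4f^2S.$$
Since $S\le2/(f\phi)$ and $q_{S+1}=\phi+(1-\phi)g_S$, it follows that $g^{\rm ol}\ge g^*_S-16f/\phi$.

Recursion (10) reads
$$g_s=ag_{s-1}+f\phi(1-\phi)-f\phi\,\gamma(\phi)(1-g_{s-1}).$$
Its solution satisfies $g_s\le g_s^*\le1/2$. As $a^S\le e^{-1}$,
$$g^*_S-g^{\rm fb}\ge\frac{f\phi\,\gamma(\phi)}2\cdot\frac{1-a^S}{1-a}\ge\frac{1-e^{-1}}4\,\gamma(\phi)\ge\frac{\gamma(\phi)}7.$$
Lemma 3 gives $\gamma(\phi)\ge\sqrt{\mu\bar u}/14$. Apply Lemma 4 and let $f\to0$. $\blacksquare$

### 6.3. One selection at each scale

In the second example, the gap grows geometrically from about $\mu$ to a constant. At gap $g$, the fluctuations have size $\sqrt{\mu g}$. A selective dose $D$ gains about $D\sqrt{\mu g}$ and loses about $gD^2$ through diminishing returns. The best dose therefore gains an amount of order $\mu$, whatever the value of $g$.

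**Proposition 6.2.** *For $\mu\le1/4$ and every $\bar u\in(0,1]$, we have $\Lambda(\mu,\bar u)\ge\mu\ell/32000$.*

**Proof:** Take
$$f=1,\quad S=\lfloor\log_4(1/\mu)\rfloor,\quad\phi_s=4^{s-S-1},\quad R=\lceil1/\bar u\rceil,\quad D_s=\epsilon\sqrt{\mu/\phi_s},$$
with $\epsilon=1/84$. Then $S\ge\ell/3$, $\mu\le\phi_s\le1/4$ and $D_s\le\epsilon$.

Let $\bar g_s$ solve (9) with $\alpha=0$, and put $\eta_s=\prod_{t>s}(1-\phi_t)$. Then $\bar g_s\le\frac43\phi_s\le\frac13$ and $\eta_s\ge\frac23$. Choose $n_s=\eta_s\bar g_s$. In both recursions, write $e_s=\bar g_s-g_s\ge0$. Note that $q_s=\bar g_s-(1-\phi_s)e_{s-1}$.

Under (9), we have $e_s=(1-\phi_s)e_{s-1}+\alpha_sq_s$ with $q_s\le\bar g_s$. By (11),
$$\bar g_S-g^{\rm ol}\le\frac12\sum_sn_sD_s.\tag{13}$$

Under (10), we have
$$e_s=(1-\phi_s)e_{s-1}+\frac{\tau_s}2Q_s,\qquad Q_s=q_s+\gamma(\phi_s)(1-g_{s-1}).$$
Put $r_s=\sqrt{\mu\phi_s}$, so that $D_sr_s=\epsilon\mu$ and $D_s\bar g_s\le\frac43\epsilon r_s$. Since $\max(Z,Z')\le Z+Z'$, we have $\gamma(\phi_s)\le\phi_s$, and hence $Q_s\le2q_s\le2\bar g_s$. Together with $\tau_s\le D_s$, this gives
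$$e_{s-1}\le\sum_{t<s}D_t\bar g_t\le\frac43\epsilon\sum_{t<s}r_t\le\frac43\epsilon r_s.$$
Next, $\tau_s\ge D_s(1-D_s/2)$. Lemma 3 and $g_{s-1}\le1/3$ give $Q_s\ge q_s+\frac2{21}r_s$. Therefore
$$\tau_sQ_s\ge D_s\Big(\bar g_s-e_{s-1}-\frac{D_s\bar g_s}2+\frac{r_s}{21}\Big)\ge D_s\bar g_s+\Big(\frac1{21}-2\epsilon\Big)\epsilon\mu=D_s\bar g_s+\frac\mu{3528}.$$
Summing with the weights $\eta_s/2$ yields
$$\bar g_S-g^{\rm fb}\ge\frac12\sum_sn_sD_s+\frac{\mu S}{10584}.$$
Subtract (13), use $S\ge\ell/3$, and apply Lemma 4. $\blacksquare$

**Proof of the lower bound in Theorem 1:** If $\bar u\ge4\mu$, average the bounds of Propositions 6.1 and 6.2. Otherwise $\sqrt{\mu\bar u}\le2\mu\ell$, and Proposition 6.2 suffices. Both propositions rest on Lemma 4, so the stated restrictions on the networks are satisfied. $\blacksquare$

## 7. Conclusions

For linear opinion dynamics with weak random interactions, the deterministic allocation problem of [1] captures almost all the performance available to a fully informed marketer. Its optimal plan uses only the mean Laplacian and the initial opinions. It remains near-optimal for every network size, every number of campaigns and every meeting mechanism satisfying Assumption 1 with small $\mu$. The worst-case value of feedback has order $\sqrt\mu$ for advertisements of fixed strength, and order $\mu\ln(1/\mu)$ when $\bar u\le\mu\ln(1/\mu)$.

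Two quantitative questions remain open. Between these regimes, our bounds differ by a factor of at most $O(\sqrt{\ln(1/\mu)})$. For the asymptotic cost $J^\infty$ alone, both upper bounds hold, but the only lower bound proved here is that of Proposition 4.2. It is sharp in order for fixed $\bar u$.
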